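# Loop Formulas and Lookahead of Fixed Depth: Nearly Quadratic Lower Bounds for Pseudo-Boolean Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study translations of *lparse* programs into pseudo-boolean theories in which a solver can recognize that a partial interpretation violates a loop formula. If the solver uses constraint propagation, a program of size $N$ has such a translation of size $O(N^2)$. We prove that lookahead of any fixed depth does not improve the exponent. For every $k$ and every $\varepsilon>0$ there are programs for which every sound translation that detects violated loop formulas by lookahead of depth $k$ has at least $N^{2-\varepsilon}$ variables or $2^{N^{\Omega(1)}}$ constraints. The bound needs no complexity assumption and allows arbitrary coefficients and arbitrary auxiliary 0-1 variables. In contrast, size $O(N^{1+\varepsilon})$ suffices for every program if the solver may learn clauses of length $O(1/\varepsilon)$.

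## 1. Introduction

We study the cost of conveying the loop formulas of a logic program to a solver of pseudo-boolean (PB) constraints. Loop formulas were introduced by Lin and Zhao (2004). Liu and Truszczyński (2006) extended them to programs with monotone and convex constraints, and used them to compute stable models of *lparse* programs with off-the-shelf PB solvers. As there may be exponentially many loop formulas, their system *pbmodels* generates them on demand.

The alternative is to translate the program once, with auxiliary variables. Translations based on level rankings have nearly linear size (Janhunen, 2006, 2023; Niemelä, 2008). They have the right models, but they need not support the right inferences. A native solver such as *smodels* (Simons, Niemelä, & Soininen, 2002) abandons a partial interpretation as soon as it violates a loop formula. A PB solver working on a compact translation may have to search before it notices the violation.

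One can restore the missing inferences by writing out the bottom-up computation of a stable model step by step. The result has quadratic size. It is natural to hope that a smaller translation will do if the solver works harder. For instance, the solver can *look ahead*: it assumes a literal, propagates, and infers the complement if a conflict arises. Lookahead can be nested, and at any fixed depth it takes polynomial time.

We show that this does not help. For every fixed depth and every $\varepsilon>0$, there are programs of size $N$ for which detecting violated loop formulas takes $N^{2-\varepsilon}$ variables or exponentially many constraints (Theorem 3). Apart from detection, we require only that every stable model extend to a model of the translation. The programs express reachability in a sparse graph.

The result does not follow from a bound for plain propagation. Lookahead of depth $k$ on $V$ variables works with about $V^{k+1}$ conditional facts. Already for $k=1$ and $V=N$, that is as many facts as the quadratic translation has variables. We have to show that a variable cannot be reused for different purposes under different assumptions. The reason is that many assumptions hold together in one model of the translation, and there the variable has only one value.

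We also show that the obstacle disappears if the solver may keep short clauses that it has derived. Level rankings written in a large base then give translations of size $O(N^{1+\varepsilon})$ (Theorem 2).

## 2. Preliminaries

We follow the terminology of Liu and Truszczyński (2006). All programs and theories are finite.

**Lparse programs.** A *weight atom* is an expression $A=l[a_1=w_1,\ldots,a_j=w_j]u$ with non-negative integer weights and bounds. For a set $M$ of atoms, let $w_A(M)=\sum\{w_i: a_i\in M\}$. The set $M$ satisfies $A$ if $l\le w_A(M)\le u$. A *rule* $r$ has a weight atom as its head and a list of weight atoms as its body. We write $\mathit{hset}(r)$ for the set of atoms in the head, and we identify an atom $a$ with $1[a=1]1$. The *size* $\|P\|$ of a program $P$ is the number of occurrences of weight atoms and atoms in it.

**Stable models.** The *canonical computation* for a model $M$ of $P$ starts with $X_0=\emptyset$. The set $X_{i+1}$ is the union of the sets $M\cap\mathit{hset}(r)$ over those rules $r$ in which every body element $A$ satisfies $l\le w_A(X_i)$ and $w_A(M)\le u$. The model $M$ is *stable* if the computation reaches $M$.

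**Loop formulas.** The *positive dependency graph* has an edge from $a$ to $b$ if, for some rule $r$, we have $a\in\mathit{hset}(r)$ and $b$ occurs in a body element of $r$ with a positive lower bound. A *loop* is a nonempty set $L$ of atoms that induces a strongly connected subgraph. Its *loop formula* holds in $M$ if $M\cap L=\emptyset$, or if for some rule $r$ with $\mathit{hset}(r)\cap L\ne\emptyset$ every body element $A$ satisfies $l\le w_A(M\setminus L)$ and $w_A(M)\le u$.

A *partial interpretation* is a consistent set $\alpha$ of literals over $\mathit{At}(P)$. It *violates* the loop formula of $L$ if it contains an atom of $L$, and every rule $r$ with $\mathit{hset}(r)\cap L\neq\emptyset$ has a body element $A$ such that
$$w_A(\{a\notin L:\neg a\notin\alpha\})<l\qquad\text{or}\qquad w_A(\{a: a\in\alpha\})>u .$$

**Example.** Let $P$ consist of $a\leftarrow b$, $b\leftarrow a$, $a\leftarrow e$ and $0[e=1]1\leftarrow$. Then $\{a,\neg e\}$ violates the loop formula of $\{a,b\}$. The completion of $P$ cannot reveal this, since $\{a,b\}$ is a supported model. △

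**Propagation.** A *PB theory* is a set of linear inequalities over 0-1 variables. Its *size* is the total number of terms. Each inequality can be written as $\sum_i w_ip_i\ge b$, where the $p_i$ are distinct literals and $w_i\geq 0$. We allow real coefficients, and we write $\bar p$ for the complement of $p$. *Propagation* extends a set $X$ of literals, which may also contain the symbol $\bot$, by three rules:

1. infer $p_j$ if $\sum\{w_i: i\ne j,\ \bar p_i\notin X\}<b$;
2. infer $\bot$ if $\sum\{w_i:\bar p_i\notin X\}<b$;
3. infer $\bot$ from $p$ and $\bar p$.

For clauses, this is unit propagation.

**Lookahead.** Let $\mathit{Cn}_0(X)$ be the least superset of $X$ closed under propagation. Let $\mathit{Cn}_{k+1}(X)$ be the least superset $X'$ of $X$ that is closed under propagation and contains $\bar p$ whenever $\bot\in \mathit{Cn}_k(X'\cup\{p\})$. All these operators are monotone, and $\mathit{Cn}_1$ is the usual failed-literal test.

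**Learning.** We say that $\alpha$ is *refuted by learning of width $j$* if there is a sequence of clauses with at most $j$ literals each, ending with the empty clause, that has the following property. For each clause, propagation in the theory and the preceding clauses derives $\bot$ from $\alpha$ and the complements of the literals of the clause. For fixed $j$ this can be tested in polynomial time.

**Definition 1.** Let $T$ be a PB theory over a set of variables that includes $\mathit{At}(P)$. It is *sound* for $P$ if every stable model of $P$ extends to a model of $T$. It is *exact* if, in addition, every model of $T$ restricts to a stable model of $P$. It *detects the loop formulas of $P$ at depth $k$* if $\bot\in \mathit{Cn}_k(\alpha)$ for every $\alpha$ that violates a loop formula of $P$.

## 3. Two Translations

Loop formulas can be detected at depth 0 without auxiliary variables, by adding one clause for each violating partial interpretation. In general that takes exponentially many clauses. The following two translations have polynomial size. They adapt the standard constructions discussed in Section 8.

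In both we put $\lambda=|\mathit{At}(P)|$. We include a PB theory of linear size whose models restrict precisely to the models of $P$ (Liu & Truszczyński, 2006, Section 8.2). For a variable $x$ and a weight atom $A$ of total weight $W$, we write $U(A,x)$ for the inequality $\sum_b w_b\,b+Wx\le u+W$. It enforces the upper bound of $A$ when $x=1$.

**Theorem 1.** *Every lparse program $P$ has an exact PB theory of size $O(\|P\|^2)$ that detects its loop formulas at depth $0$.*

*Proof.* We use variables $a_i$ for atoms $a$ and $0\le i\le\lambda$, and $r_i$ for rules $r$ and $1\le i\le \lambda$. We add the constraints
$$a_0\le 0,\qquad a_i\le a,\qquad a\le a_\lambda,\qquad a_i\le\sum\{r_i: a\in\mathit{hset}(r)\}\quad(i\ge1).$$
For each body element $A$ of $r$ we add $\sum_b w_b\,b_{i-1}\ge l\,r_i$ and $U(A,r_i)$.

The canonical computation of a stable model yields a model of this theory. Conversely, in every model we have $\{a:a_i=1\}\subseteq X_i$, by induction on $i$. Thus the theory is exact.

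Let $\alpha$ violate the loop formula of $L$. Propagation derives $\neg b_i$ whenever $\neg b\in\alpha$. By induction on $i$, it derives $\neg r_i$ for all rules with $\mathit{hset}(r)\cap L\neq\emptyset$, and $\neg a_i$ for all $a\in L$. For $a\in L\cap\alpha$, the constraint $a\le a_\lambda$ then yields $\bot$. □

**Theorem 2.** *Let $q\ge1$ be a fixed integer. Every lparse program $P$ has an exact PB theory of size $O(\|P\|^{1+2/q})$ in which every partial interpretation that violates a loop formula is refuted by learning of width $2q+1$.*

*Proof.* Each atom and each rule $o$ receives a rank with $q$ digits in base $\beta=\lceil(2\lambda+1)^{1/q}\rceil$. Each digit is represented by $\beta$ variables, exactly one of which is true. We write $\langle o=i\rangle$ for the set of $q$ variables stating that the rank of $o$ is $i$.

The condition "if $x$, then $o$ has a smaller rank than $o'$" is expressed by $O(\beta^2)$ clauses, with variables $x_0=x,x_1,\dots,x_q$. Digits are read from the most significant one. If $x_{j-1}$ holds, the $j$-th digit of $o$ may not exceed that of $o'$, and if the two are equal then $x_j$ holds. Finally, $x_q$ is false. Propagation refutes $\{x\}\cup\langle o=i\rangle\cup\langle o'=i'\rangle$ whenever $i\ge i'$.

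For each rule $r$ we use a variable $r$, variables $x_{b,r}$ for the atoms $b$ in its body, and variables $x_{r,a}$ for $a\in\mathit{hset}(r)$. Each $x_{o,o'}$ implies $o$, and it implies that $o$ has a smaller rank than $o'$. We add $a\le\sum_r x_{r,a}$. For each body element $A$ of $r$ we add $\sum_b w_b\,x_{b,r}\ge l\,r$ and $U(A,r)$.

Given a stable model, we assign rank $2i$ to the atoms that first appear in $X_i$. We make true the rules that first apply when $X_i$ is formed, $i\leq\lambda$, and give them rank $2i-1$. This extends to a model. Conversely, induction on ranks shows that every true atom of a model appears in its canonical computation.

Suppose that $S$ has at most $q+1$ literals and that propagation refutes $\alpha\cup S\cup\langle o=i\rangle$ for every $i$. Then the clause negating $S$ can be learned in width $2q+1$, by eliminating the digits of $o$ one at a time. We call this a case analysis on $o$.

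Let $\alpha$ violate the loop formula of $L$. Let $L^*$ consist of $L$ and the rules $r$ with $\mathit{hset}(r)\cap L\ne\emptyset$. By induction on $i$, we learn the negation of $\{o'\}\cup\langle o'=i\rangle$ for all $o'\in L^*$. Indeed, for $o\in L^*$, the induction hypothesis and a case analysis on $o$ give the negation of $\{x_{o,o'}\}\cup\langle o'=i\rangle$. With these clauses, propagation refutes $\alpha\cup\{o'\}\cup\langle o'=i\rangle$. A final case analysis on an atom of $L\cap\alpha$ gives the empty clause. □

## 4. Reachability Programs and Lookahead

We fix integers $k\ge0$ and $\ell\ge2$, let $d$ be a sufficiently large integer, and put
$$n=d^\ell,\qquad h=6\ell(k+1),\qquad \delta_0=\frac1{4h+4}.$$
Constants hidden in asymptotic notation depend only on $k$ and $\ell$.

**The programs.** A *word* is an element of $\{1,\ldots,d\}^\ell$. We define an undirected graph whose *inner vertices* are the pairs $(b,i)$, where $b$ is a word and $1\le i\le d$. The vertices $(b,i)$ and $(b',i')$ are adjacent if $b\neq b'$ and one word is obtained from the other by deleting the first letter and appending a letter. Two further vertices $s$ and $t$ are adjacent to all inner vertices.

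The atoms of the program $P_{\ell,d}$ are the vertices and the edges of this graph. Its rules are
$$s\leftarrow\qquad\qquad 0[e=1]1\leftarrow\qquad\qquad v\leftarrow u,\,e$$
for all edges $e$ and all ways of writing $e=\{u,v\}$ with $v\ne s$. Its size is $O(d^{\ell+3})$. A stable model consists of an arbitrary set of edges together with the vertices that they connect to $s$.

A *coloring* $c$ assigns 0 or 1 to each inner vertex, and we put $c(s)=1$ and $c(t)=0$. We write $\mu$ for the uniform measure on colorings. Let
$$\alpha_c=\{t\}\cup\{\neg e:\text{the ends of $e$ have different colors}\}.$$
The set $c^{-1}(0)$ is a loop, because $t$ is adjacent to all inner vertices, and $\alpha_c$ violates its loop formula.

**Standing assumption.** Until the proof of Theorem 3 is complete, $T$ is a sound theory for $P_{\ell,d}$ that detects its loop formulas at depth $k$. It has at most $n^2/d^3$ variables and at most $2^{d^{\delta_0}}$ constraints. We will derive a contradiction.

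**Lookahead as a Horn program.** Let $\Lambda$ consist of $\bot$ and the literals over the variables of $T$. Put $V=|\Lambda|$, so that $V\le 3n^2/d^3$. A *context* is a sequence of at most $k$ literals. The program $Q$ has the atoms $(K,g)$, where $K$ is a context and $g\in\Lambda$, and the following rules:

1. for each $K$, a copy of every propagation rule on the atoms $(K,\cdot)$;
2. the facts $(\emptyset,t)$ and $(Kp,p)$;
3. $(Kp,g)\leftarrow(K,g)$;
4. $(K,\bar p)\leftarrow(Kp,\bot)$.

Each rule assigns non-negative weights to its body atoms, and it applies when the weight of the derived body atoms exceeds a threshold. There are at most $n^{2k}$ contexts and $n^{2k+2}$ atoms. At most $2^{d^{\delta_0}+1}$ rules have a given head.

Given a coloring $c$, we start at stage 0 with the atoms $(\emptyset,\neg e)$ for $\neg e\in\alpha_c$, and we apply all rules of $Q$ in parallel at each later stage. Let $\sigma_a(c)$ be the stage at which $a$ first appears, or $\infty$ if it never does. Finite values are at most $n^{2k+2}$.

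Let $F$ be the set of literals true in a model of $T$ in which $t$ holds. We call $(K,g)$ *false* if all literals of $K$ are in $F$ and $g\notin F$.

**Lemma 1.** *For every coloring $c$, the stage $\sigma_{(\emptyset,\bot)}(c)$ is finite. For every $F$ as above, the set of atoms that are not false is closed under the rules of $Q$.*

*Proof.* Let $X_K=\{g:\sigma_{(K,g)}(c)<\infty\}$. We have $X_K\cup\{p\}\subseteq X_{Kp}$. Downward induction on $|K|$, using the rules of type 4, gives $X_K=\mathit{Cn}_{k-|K|}(X_K)$. Since $\alpha_c\subseteq X_\emptyset$, we get $\bot\in X_\emptyset$.

For the second assertion, note that $F$ is closed under propagation and that no fact is false. If the head of a rule of type 3 or 4 is false, so is its body atom. □

## 5. Local Properties of Propagation

We first show that each atom of $Q$ depends, in a suitable sense, on few vertices. We then show that one application of a rule makes little progress along a path, whatever its weights are.

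### 5.1 Patterns

A *pattern* is a partial map from inner vertices to $\{0,1\}$. It is *small* if its domain has at most $h$ elements. We write $[\varphi]$ for the set of colorings that extend $\varphi$, and $\varphi|Y$ for the restriction of $\varphi$ to $Y\cap\mathrm{dom}\,\varphi$.

**Lemma 2.** *There are a set $G$ of colorings, numbers $\eta\ge n^{-O(1)}$ and $y\le(\log n)^{O(1)}$, and a set $Y_a$ of at most $y$ inner vertices for each atom $a$ of $Q$, with the following properties. Put $\tau_a(\varphi)=\min\{\sigma_a(c):c\in G\cap[\varphi]\}$. Then for every $a$ and every small $\varphi$:*

1. *$G\cap[\varphi]\ne\emptyset$;*
2. *if $\tau_a(\varphi)<\infty$, then $\mu\{c\in G\cap[\varphi]:\sigma_a(c)=\tau_a(\varphi)\}\ge\eta$;*
3. *$\tau_a(\varphi)=\tau_a(\varphi|Y_a)$.*

*Moreover, $Y_{(\emptyset,\neg e)}$ contains the inner ends of the edge $e$.*

*Proof.* Let $D=n^{O(1)}$ be the number of triples $(a,\tau,\varphi)$ with $0\le\tau\le n^{2k+2}$ and $\varphi$ small. Put $\eta=2^{-h-1}/D$. We start with the set $G$ of all colorings. While some set $\{c\in G\cap[\varphi]:\sigma_a(c)=\tau\}$ is nonempty and has measure below $\eta$, we remove it from $G$. Each triple is used at most once, so we remove measure at most $2^{-h-1}$. This gives (1) and (2).

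Extending a pattern cannot decrease $\tau_a$. Call a small pattern *critical* if each of its proper subpatterns has a smaller value of $\tau_a$. Suppose that $j\ge2$ distinct domains of critical patterns have the same size and form a sunflower, that is, all their pairwise intersections equal one set, the core. At least $j/2^h$ of the corresponding patterns restrict to the same pattern $\varphi_0$ on the core. The value $\tau_a(\varphi_0)$ is smaller than their values, so it is finite, and no coloring in the set given by (2) for $\varphi_0$ extends any of them. The domains are disjoint outside the core. Hence
$$\eta\le(1-2^{-h})^{j/2^h},$$
and $j\le 4^h\ln(1/\eta)$.

By the lemma of Erdős and Rado (1960), any family of more than $i!\,(j-1)^i$ sets of size $i$ contains a sunflower with $j$ members. Thus critical patterns have $(\log n)^{O(1)}$ different domains. Let $Y_a$ be their union, with the inner ends of $e$ added if $a=(\emptyset,\neg e)$. A minimal subpattern of $\varphi$ with the value $\tau_a(\varphi)$ is critical, so it is contained in $\varphi|Y_a$. This gives (3). □

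### 5.2 Weighted Rules

Let $a$ be an atom and $\varphi$ a small pattern such that $\tau=\tau_a(\varphi)$ is finite and positive. By Lemma 2(2), we can fix a rule $\rho$ with head $a$ and a set $X\subseteq G\cap[\varphi]$ such that $\mu(X)\ge\eta\,2^{-d^{\delta_0}-1}$ and $\rho$ derives $a$ at stage $\tau$ for every $c\in X$. Put $\xi=2^{-h-1}$. We single out two kinds of vertices.

**Biased vertices.** A set of at most $h$ inner vertices is *biased* if some assignment of colors to it has probability below $\xi$ under the uniform distribution on $X$. Fix a maximal family of disjoint biased sets. By Pinsker's inequality, the marginal on each of them has relative entropy at least $2\xi^2$ with respect to the uniform distribution. By subadditivity of entropy, these relative entropies sum to at most $\ln(1/\mu(X))$. So the family covers $O(d^{\delta_0})$ vertices.

**Heavy vertices.** A body atom $a'$ of $\rho$ is *late* for $c$ if $\sigma_{a'}(c)\ge\tau$. Let $N_0$ be the set of body atoms that are late for all $c\in X$. Let $N_1$ be the set of the other body atoms that are late for at least a fraction $\xi$ of $X$. Writing $\mathrm{wt}$ for total weight in $\rho$, we define
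$$\omega(v)=\frac h\xi\cdot\frac{\mathrm{wt}\{a'\in N_1: v\in Y_{a'}\}}{\mathrm{wt}(N_1)},$$
with $\omega=0$ if $\mathrm{wt}(N_1)=0$. Then $\sum_v\omega(v)\le hy/\xi$. A vertex is *heavy* if $\omega(v)>1$.

Let $B(a,\varphi)$ consist of the heavy vertices and the vertices covered by the fixed family of biased sets. It has $O(d^{\delta_0})$ elements, and it meets every biased set. Let $\omega_{a,\varphi}$ be $0$ on $B(a,\varphi)$ and equal to $\omega$ elsewhere. If $\tau_a(\varphi)\in\{0,\infty\}$, we put $B(a,\varphi)=\emptyset$ and $\omega_{a,\varphi}=0$.

Let $\Phi_a$ be the least family that contains all small patterns with domain in $Y_a$ and, with each $\varphi$, all small extensions of $\varphi$ by one vertex of $B(a,\varphi)$. Put
$$Y^*_a=Y_a\cup\bigcup_{\varphi\in\Phi_a}B(a,\varphi).$$
Both $|\Phi_a|$ and $|Y_a^*|$ are at most $(\log n)^{O(1)}d^{\delta_0(h+1)}\le\sqrt d$.

A *selection* $\kappa$ chooses one vertex $(b,\kappa(b))$ for each word $b$. It is *light* if each of the following functions sums to less than $h$ over the chosen vertices: the indicator functions of the sets $Y_a^*$, and the functions $\omega_{a,\varphi}$ with $\varphi\in\Phi_a$.

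**Lemma 3.** *A uniformly random selection is light with probability $1-o(1)$.*

*Proof.* There are at most $n^{2k+2}d$ functions to consider. Each function $f$ has values in $[0,1]$ and total sum at most $\sqrt d$. If $f$ sums to at least $h$ over the chosen vertices, then the products $f(u_1)\cdots f(u_h)$, taken over sequences of distinct chosen vertices, sum to at least $h!$. Any $h$ distinct vertices are all chosen with probability at most $d^{-h}$. So the expected sum of these products is at most $d^{-h/2}=n^{-3k-3}$. Markov's inequality and a union bound complete the proof. □

### 5.3 Intervals of a Path

Let $\kappa$ be light, and let $s=v_0,v_1,\ldots,v_m,v_{m+1}=t$ be a simple path whose inner vertices are chosen. Its vertices and edges form a stable model of $P_{\ell,d}$. We extend it to a model of $T$, and let $F$ be the set of literals true in that model.

We number the edges so that edge $x$ joins $v_x$ and $v_{x+1}$. For an interval $J=[x_1,x_2]$ of edges, the vertex $v_j$ is *before* $J$ if $j\le x_1$, *inside* $J$ if $x_1<j\le x_2$, and *after* $J$ otherwise. Let $\gamma_x$ be the pattern that gives color 1 to $v_1,\ldots,v_x$ and color 0 to $v_{x+1},\ldots,v_m$. By lightness, every pattern $\gamma_x|Y_a$ is small. We define
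$$S(a,\tau)=\{x:\tau_a(\gamma_x|Y_a)\le\tau\}.$$
Informally, $S(a,\tau)$ is the set of places at which the path can be cut so that $a$ can be derived within $\tau$ stages.

By Lemmas 1 and 2(1), the set $S((\emptyset,\bot),n^{2k+2})$ contains all edges of the path. If $a$ is false, then $|S(a,0)|\le1$. Indeed, if $x\in S(a,0)$, then $a=(\emptyset,\neg e)$ for an edge $e$ of the path whose ends get different colors under $\gamma_x$, so $e$ is edge $x$.

**Lemma 4.** *Let $a$ be false, let $\tau\ge1$, and let $J\subseteq S(a,\tau)$ be an interval. There are an interval $J'\subseteq J$ with $|J'|\ge|J|/h$ and a false atom $a'$ such that $J'\subseteq S(a',\tau-1)$. Moreover, $a'$ is $a$ or a body atom of a rule with head $a$.*

*Proof.* Fewer than $h$ vertices of the path belong to $Y^*_a$. So there is an interval $J'\subseteq J$ with $|J'|\ge|J|/h$ that has none of them inside. The pattern $\Gamma=\gamma_x|Y_a^*$ is the same for all $x\in J'$. If $\tau_a(\Gamma|Y_a)<\tau$, we take $a'=a$. So assume that $\tau_a(\Gamma|Y_a)=\tau$.

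We start with $\varphi=\Gamma|Y_a$. While $B(a,\varphi)$ contains a path vertex outside $\mathrm{dom}\,\varphi$, we add it to $\varphi$ with the color given by $\Gamma$. We end with $\varphi\in\Phi_a$ such that $\varphi\subseteq\Gamma$ and all path vertices of $B(a,\varphi)$ lie in $\mathrm{dom}\,\varphi$. By Lemma 2(3), $\tau_a(\varphi)=\tau$. Let $\rho$, $X$, $N_0$ and $N_1$ be the objects fixed for $(a,\varphi)$, and let $Z$ be the set of false body atoms of $\rho$.

By Lemma 1, the body atoms outside $Z$ do not suffice to apply $\rho$. For $c\in X$, the body atoms that are not late do suffice. Hence $\mathrm{wt}(Z)$ exceeds the weight of the atoms that are late for $c$. Averaging over $X$ gives
$$\mathrm{wt}(Z)>\mathrm{wt}(N_0)+\xi\,\mathrm{wt}(N_1).\tag{1}$$

Suppose that no atom of $Z$ has the required property. Take $a'\in Z\setminus N_0$ and $x\in J'\setminus S(a',\tau-1)$, and put $\psi=\gamma_x|Y_{a'}$. The patterns $\varphi$ and $\psi$ are compatible, and $a'$ is late for every $c\in X\cap[\psi]$. Since $a'\notin N_0$, the set $\mathrm{dom}\,\psi\setminus\mathrm{dom}\,\varphi$ is nonempty. It is disjoint from $B(a,\varphi)$, so it is not biased. Thus at least a fraction $\xi$ of $X$ extends $\psi$, and $a'\in N_1$.

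We have shown that every $a'\in Z\setminus N_0$ belongs to $N_1$, and that $Y_{a'}$ contains a chosen vertex outside $B(a,\varphi)$. Therefore
$$\mathrm{wt}(Z\setminus N_0)\le\frac\xi h\,\mathrm{wt}(N_1)\sum_{v\text{ chosen}}\omega_{a,\varphi}(v)\le\xi\,\mathrm{wt}(N_1),$$
which contradicts (1). □

## 6. A Path That Cannot Be Predicted

Lemma 4 will give many places on the path at which the derivation advances within a single context. We will use them to predict many vertices of the path from a short description. In this section we construct a path for which no such prediction exists. The construction does not refer to $F$, which may depend on the path in an arbitrary way.

We fix the constants
$$c_1=4k+5,\qquad c_2=c_1+3h(c_1+1),\qquad M=2\ell(\ell c_2+2),\qquad R=\ell\,(\ell h^2M)^{k+1}.$$
We define $m$ by $m+\ell-1=\lfloor(d/2)^\ell\rfloor$, and put $r=\lfloor m/(2R+2\ell)\rfloor$. Then $m<n$ and $r=\Omega(n)$.

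Consider a string of $m+\ell-1$ letters and a selection $\kappa$. For $1\le j\le m$, let $b_j$ be the word starting at the $j$-th letter, and let $v_j=(b_j,\kappa(b_j))$. The string is *simple* if the words $b_j$ are distinct. In that case $s,v_1,\ldots,v_m,t$ is a simple path. We use the terms *before*, *inside* and *after* for positions in any string.

**Popular words.** A word is *popular* for a context $K$ if it is the word of a vertex of $Y_{(K,g)}$ for more than $Vyd/n$ elements $g\in\Lambda$. At most $n/d$ words are popular for $K$. The *windows* are the $2r$ intervals of $R$ edges that start at the edges $0,\ R+\ell,\ 2(R+\ell),\ldots$ A window is *good* if, for every context $K$, fewer than $\ell h$ vertices inside it have words popular for $K$.

**Schedules.** A *schedule* is a list of $r$ triples $(J_i,K_i,\tau_i)$. The $J_i$ are disjoint intervals of at most $R$ edges, listed from left to right, the $K_i$ are contexts, and $1\le\tau_i\le n^{2k+2}$. There are at most $n^{c_1r}$ schedules. Given a schedule, we write $Y_{i,g}$ for $Y_{(K_i,g)}$.

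A *demand* of $g\in\Lambda$ is a pair $(i,\psi)$ such that $\psi=c|Y_{i,g}$ for some $c\in G$ with $\sigma_{(K_i,g)}(c)<\tau_i$. A vertex $v_j\in Y_{i,g}$ *blocks* this demand if it is before $J_i$ and $\psi(v_j)=0$, or after $J_i$ and $\psi(v_j)=1$. It *answers* the demand if it blocks it or is inside $J_i$. We say that $g$ *touches* $J_i$ if a vertex inside $J_i$ belongs to $Y_{i,g}$.

A *hint* is a set of at most $h(c_1+1)r$ pairs, each consisting of a position and an inner vertex. A pair blocks or answers a demand if its vertex would do so at its position. There are at most $n^{c_2r}$ combinations of a schedule and a hint.

**The predictor.** Fix a schedule and a hint $A$. A position $j$ is *eligible* in $J_i=[x_1,x_2]$ if $x_1+\ell\le j\le x_2$. Its *past* is $\{v_1,\ldots,v_{j-\ell}\}$, which includes all inner vertices before $J_i$. A demand $(i,\psi)$ is *open* at such a position $j$ if $\psi$ gives color 0 to no vertex of the past, and no pair in $A$ blocks the demand. Its *debt* at $j$ is the set of vertices outside the past to which $\psi$ gives color 1.

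The predictor keeps a list of debts for each $g\in\Lambda$, initially empty. It visits the eligible positions from left to right. At a position $j$ of $J_i$ it acts as follows.

1. It considers each $g$ that is not yet active in $J_i$. Suppose that $g$ has an open demand $(i,\psi)$, and that some set of fewer than $h$ vertices meets every debt on the list of $g$ but misses the debt of this demand. Then $g$ becomes *active* for the rest of $J_i$, and the predictor records the debt of the first such demand in a fixed order.
2. It outputs the set $C_j$ of the words of all vertices in $\bigcup\{Y_{i,g}: g\text{ is active}\}$.

On leaving $J_i$, the predictor appends the recorded debt to the list of each active $g$ that does not touch $J_i$. For positions that are not eligible, $C_j=\emptyset$. Given the schedule and the hint, $C_j$ depends only on $v_1,\ldots,v_{j-\ell}$.

The *reverse predictor* is defined in the same way, with left and right interchanged and the colors 0 and 1 interchanged.

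**Lemma 5.** *Suppose that no $J_i$ has a vertex inside it whose word is popular for $K_i$. Then $\sum_j|C_j|\le n^2/d$, for either predictor.*

*Proof.* Let $D_1,D_2,\ldots$ be the final list of some $g$. Each $D_i$ has at most $y$ elements. For each $i$ there is a set $H_i$ of fewer than $h$ vertices that misses $D_i$ and meets $D_1,\ldots,D_{i-1}$.

Let $f(q)$ be the maximum length of such a sequence when $|H_i|\le q$ for all $i$. Then $f(0)=1$. For $q>0$, group the indices $i>1$ according to a vertex of $H_i\cap D_1$. Within a group, that vertex lies in none of the sets $D_i$, so it can be deleted from the sets $H_i$. Thus $f(q)\le1+yf(q-1)$, and the list has at most $(y+1)^h$ members.

By the hypothesis, there are at most $m\cdot Vyd/n\le Vyd$ pairs $(i,g)$ such that $g$ touches $J_i$. Every other pair for which $g$ becomes active in $J_i$ contributes a member to a list. Hence
$$\sum_j|C_j|\le Ry\,\big(V(y+1)^h+Vyd\big)\le \frac{n^2}{d},$$
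because $V\le3n^2/d^3$ and $y\le(\log n)^{O(1)}$. □

**Lemma 6.** *There are a simple string and a light selection with the following properties.*

1. *At least $r$ windows are good.*
2. *For every schedule there is a hint $A$, consisting of path vertices with their positions, such that the following holds for all $g\in\Lambda$. If every demand of $g$ is answered by a path vertex, then there is a set $H_g$ of fewer than $h$ path vertices such that every demand of $g$ is answered by a member of $A$ or $H_g$.*
3. *For every schedule, every hint and either predictor, if $\sum_j|C_j|\le n^2/d$, then each residue class modulo $\ell$ contains fewer than $(\ell c_2+1)r$ positions $j$ with $b_j\in C_j$.*

*Proof.* We choose the string and the selection independently and uniformly at random.

*Simplicity.* Let $e_i$ be the number of strings of length $i$ in which no word occurs twice. We claim that $e_{i+1}\ge(d/2)e_i$ for $i<(d/2)^\ell$. This is clear for $i<\ell$. Otherwise, consider a one-letter extension that creates a repetition. It is determined by its first $i+1-\ell$ letters and the position of an earlier occurrence of its last word. By induction, the number of such extensions is at most
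$$i\,e_{i+1-\ell}\le i\,(2/d)^{\ell-1}e_i\le(d/2)e_i.$$
The claim follows, and the string is simple with probability at least $2^{-n}$.

*Property 2.* Fix a simple string, so that only $\kappa$ is random. For a given schedule, we build $A$ in rounds, starting with $A=\emptyset$. In each round we take an element $g$ for which the assertion fails with the current $A$. We then repeat the following step $h$ times: take the first demand of $g$ that is not yet answered by $A$, and add to $A$ a path vertex that answers it. This is possible by the choice of $g$, and every added vertex is new.

A round is described by $g$ and by $h$ numbers not exceeding $y$, which locate the added vertices in the sets $Y_{i,g}$. The position of a path vertex is determined by its word, since the string is fixed. So the schedule and these descriptions determine the added vertices without reference to $\kappa$. All of them must be chosen by $\kappa$. Thus the probability that some schedule takes $(c_1+1)r$ rounds is at most
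$$n^{c_1r}\,(Vy^hd^{-h})^{(c_1+1)r}\le n^{-r}.$$
Here we used $V\le n^2$, $y\le\sqrt d$ and $h\ge6\ell$. If fewer rounds are taken, the final $A$ is the required hint. By Lemma 3, with probability at least $2^{-n-1}$ the string is simple, the selection is light, and property 2 holds.

*Property 1.* If a window is not good, then for some context it contains $h$ positions in one residue class modulo $\ell$ whose words are popular. The words at such positions are independent and uniform. So this has probability at most $n^{2k}R^hd^{-h}\le1/d$. Different windows depend on disjoint sets of letters. Thus property 1 fails with probability at most $(4/d)^r$.

*Property 3.* Fix $\kappa$, a schedule, a hint, a predictor and a residue class. By symmetry, consider the forward predictor. The word $b_j$ is uniform and independent of the first $j-1$ letters. These letters determine $C_j$, as well as $b_{j'}$ and $C_{j'}$ for the earlier positions $j'$ of the class. Let $\chi_j$ be 1 if $b_j\in C_j$ and 0 otherwise. The conditional expectation of $d^{\chi_j}$ is at most $1+d|C_j|/n$. Therefore
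$$\prod_j d^{\chi_j}\exp(-d|C_j|/n),$$
taken over the class, has expectation at most 1. If property 3 fails for these data, the product is at least $n^{c_2r}d^{\,r}\exp(-n)$. By Markov's inequality and a union bound, property 3 fails with probability at most $2\ell\,d^{-r}\exp(n)$.

Since $r=\Omega(n)$ and $d$ is large, the last two failure probabilities sum to less than $2^{-n-1}$. □

## 7. The Lower Bound

We fix the path given by Lemma 6, and a set $F$ for it as in Section 5.3. A *run* of a false atom $a$ at time $\tau$ is a maximal interval of $S(a,\tau)$ that has at least $\ell$ edges. The run $[x_1,x_2]$ has *left end* $v_{x_1}$ and *right end* $v_{x_2+1}$. A *$K$-run* is a run of a false atom with context $K$. We say that $K$ *covers* an interval $J$ at time $\tau$ if $J\subseteq S((K,g),\tau)$ for some false atom $(K,g)$. Note that a run which meets $J$ and has no end inside $J$ contains $J$.

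**Lemma 7.** *For every good window there are an interval $J$ contained in it, a context $K$ with all its literals in $F$, and a time $1\le\tau\le n^{2k+2}$ such that:*

1. *no vertex inside $J$ has a word popular for $K$;*
2. *$K$ does not cover $J$ at time $\tau-1$;*
3. *at least $M$ vertices inside $J$ are ends of $K$-runs at times smaller than $\tau$.*

*Proof.* We maintain a triple $(J,K,\tau)$ with three properties:

- $K$ covers $J$ at time $\tau$;
- $|J|\ge\ell(\ell h^2M)^{k+1-|K|}$;
- if $K'$ is a proper prefix of $K$, no $K'$-run at a time at most $\tau$ meets $J$.

We start with the window, the empty context and $\tau=n^{2k+2}$.

Since the window is good, we can shrink $J$ by a factor of at most $\ell h$ so that (1) holds. We then lower $\tau$ to the first time at which $K$ covers $J$. This time is positive because $|J|\ge2$, and now (2) holds. If (3) holds too, we are done.

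Otherwise, there is an interval $J'\subseteq J$ with $|J'|\ge|J|/M$ inside which no $K$-run at a time smaller than $\tau$ has an end. Let $\tau'\le\tau$ be the first time at which $K$ covers $J'$. Again $\tau'\ge1$. No $K$-run at a time smaller than $\tau'$ meets $J'$, for it would contain $J'$.

We apply Lemma 4 to a false atom $(K,g)$ with $J'\subseteq S((K,g),\tau')$. We obtain a false atom $a'$ and an interval $J''\subseteq J'\cap S(a',\tau'-1)$ with $|J''|\ge|J'|/h\ge\ell$. So $J''$ lies in a run of $a'$ at time $\tau'-1$. The context of $a'$ can then be neither $K$ nor a proper prefix of $K$. By the form of the rules of $Q$, we have $|K|<k$ and $a'=(Kp,\bot)$ for some literal $p$.

The triple $(J'',Kp,\tau'-1)$ has the three maintained properties, and we continue with it. As the context grows in each step, the process ends. □

**Theorem 3.** *For every integer $k\ge0$ and every $\varepsilon>0$ there are $\delta>0$ and lparse programs of arbitrarily large size $N$ with the following property. Every sound PB theory that detects the loop formulas of the program at depth $k$ has at least $N^{2-\varepsilon}$ variables or at least $2^{N^\delta}$ constraints.*

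*Proof.* We first refute the standing assumption. Lemma 7, applied to $r$ good windows, yields a schedule $(J_i,K_i,\tau_i)$. Let $A$ be the hint that Lemma 6(2) provides for it.

*If $g\notin F$, then every demand of $g$ is answered by a path vertex.* All the contexts $K_i$ hold in the same model, so $(K_i,g)$ is false for every $i$. If no path vertex answered the demand $(i,\psi)$, then $\psi$ would extend $\gamma_x|Y_{i,g}$ for all $x\in J_i$. We would get $J_i\subseteq S((K_i,g),\tau_i-1)$, contrary to Lemma 7(2). Thus the set $H_g$ of Lemma 6(2) exists for every $g\notin F$.

*The set $H_g$ meets every debt on the list of $g$.* Such a debt comes from a demand $(i,\psi)$ that was open at an eligible position of $J_i$, where $g$ does not touch $J_i$. So the demand is answered only by vertices that block it. Since it was open, it is blocked neither by a member of $A$ nor by a vertex before $J_i$. Hence it is blocked by a vertex of $H_g$ that lies after $J_i$ and has color 1. That vertex belongs to the debt.

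*Right ends are predicted.* Let $j$ be eligible in $J_i$, and let $v_j$ be the right end of a run of $(K_i,g)$ at a time smaller than $\tau_i$. Then $g\notin F$. The run contains edge $j-1$ but not edge $j$, and $\gamma_{j-1}$ differs from $\gamma_j$ only at $v_j$. So $v_j\in Y_{i,g}$.

The run also contains edge $j-\ell$, which belongs to $J_i$. Thus $g$ has a demand $(i,\psi)$ such that $\psi$ agrees with $\gamma_{j-\ell}$ on the path vertices in its domain. This demand is open at $j$, and its debt contains no path vertex. The set $H_g$ misses that debt and meets every debt on the list of $g$. Hence $g$ is active at $j$, and $b_j\in C_j$. By symmetry, the reverse predictor predicts the left ends at its eligible positions.

By Lemma 7(3), each $J_i$ has at least $M$ ends inside it. All but at most $2\ell$ of them are at positions eligible for both predictors. So one predictor is correct at no fewer than
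$$\frac{(M-2\ell)\,r}{2\ell}=(\ell c_2+1)\,r$$
positions of one residue class modulo $\ell$. By Lemmas 5 and 7(1), its sets satisfy $\sum_j|C_j|\le n^2/d$. This contradicts Lemma 6(3).

Thus, for all sufficiently large $d$, a sound theory that detects the loop formulas of $P_{\ell,d}$ at depth $k$ has more than $d^{2\ell-3}$ variables or more than $2^{d^{\delta_0}}$ constraints. The size of $P_{\ell,d}$ is $N=O(d^{\ell+3})$. It remains to choose $\ell$ so that $(2\ell-3)/(\ell+3)>2-\varepsilon$, and to put $\delta=\delta_0/(\ell+4)$. □

Theorems 1, 2 and 3 have the following consequence.

**Corollary 4.** *For every fixed $k$, the least $\gamma$ such that all lparse programs $P$ have exact PB theories of size $O(\|P\|^\gamma)$ that detect their loop formulas at depth $k$ is $\gamma=2$. If violations may instead be refuted by learning of some fixed width, every $\gamma>1$ can be achieved.*

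## 8. Related Work

Lifschitz and Razborov (2006) showed that programs have no equivalent propositional formulas of polynomial size, unless $\mathrm P\subseteq\mathrm{NC}^1/\mathrm{poly}$. Their result excludes auxiliary variables and concerns models only. Theorem 3 allows auxiliary variables and is unconditional, but it concerns a specified form of inference.

Translations that number atoms by their place in a derivation go back to Ben-Eliyahu and Dechter (1994). They were developed by Janhunen (2006) and Niemelä (2008), and extended to monotone and convex aggregates by Janhunen (2023). The theory in Theorem 2 is a translation of this kind. The theory in Theorem 1 is the familiar unrolling of a least fixpoint, applied to the canonical computations of Liu and Truszczyński (2006).

Bessiere, Katsirelos, Narodytska, and Walsh (2009) related unit propagation to monotone circuits up to a polynomial, and derived superpolynomial lower bounds for some global constraints. Loop formulas have polynomial encodings, so a finer analysis is needed here. Kučera, Savický, and Vorel (2017) proved fine lower bounds for encodings of the at-most-one constraint.

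For clauses, nested lookahead was studied by Gwynne and Kullmann (2013, 2014), who separated its levels for representations without auxiliary variables. Bailleux (2010) showed that, with auxiliary variables, unit propagation simulates the failed-literal test at polynomial cost. Simulations of this kind lose too much to transfer a quadratic lower bound.

Several of our tools are known. Paths and colorings are the test inputs of Karchmer and Wigderson (1990). Replacing a vertex by several copies follows Raz and McKenzie (1999). Lemma 2 adapts the sunflower approximations of Razborov (1985) and Alon and Boppana (1987) to derivation stages, in the spirit of Pudlák's (1997) treatment of real-valued gates. The removal of small exceptional sets is also used by Garg, Göös, Kamath, and Sokolov (2018). Lemma 5 uses a weak form of the inequality for skew set pairs (Frankl, 1982), and the count of simple strings follows the method of Rosenfeld (2020). The idea that a random path defeats a fixed order of inferences appears in Eppstein's (2023) lower bounds for non-adaptive shortest-path relaxation.

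The parts specific to our setting are the averaging argument for arbitrary weights in Lemma 4, the descent through contexts in Lemma 7, and the predictor, which limits the reuse of a variable across contexts.

## 9. Conclusions

We determined the exponent of the smallest translations of *lparse* programs in which violated loop formulas are detected by lookahead of fixed depth. It is 2 for every depth, even with arbitrary coefficients. The lower bound applies to the number of variables alone, as long as the number of constraints is below $2^{N^\delta}$. Learning clauses of bounded length brings the exponent arbitrarily close to 1.

The lower bound concerns 0-1 variables and propagation on one inequality at a time. It does not cover integer variables or linear-programming relaxations, and it does not bound the total running time of a solver. It remains open how fast the depth of lookahead must grow with $N$ for subquadratic translations, and whether such translations can force search trees of superpolynomial size on solvers that do not learn.
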